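# Nearly Tight Regret Lower Bounds for Tuned Feel-Good Thompson Sampling via Bias Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the regret of Feel-Good Thompson sampling can be reduced in linear contextual bandits with dimension $d$, horizon $T$ and at most $K$ actions per round, where $2\le K\le d$. Huix, Zhang and Durmus (2023) proved a bound of $\tilde{\mathcal O}(\sqrt{dKT})$ for a smoothed version implemented with MCMC. When the action sets are fixed in advance, other algorithms attain $\tilde{\mathcal O}(\sqrt{dT})$. We show that this gap is due to the algorithm and not to its analysis. For $T\ge d^C$, with $C$ an absolute constant, the worst-case regret is $\Omega(\min\{\sqrt{dKT},\,d\sqrt{T/\log T}\})$, even with action sets fixed in advance. This holds for every temperature, isotropic centred Gaussian prior, smoothing level, truncation level at least one and nonincreasing schedule of feel-good weights. It holds for exact sampling and for any sampler with total variation error at most $1/T$. The proof uses action sets that make the design matrix unstable, so that a weak dependence of the actions on the reward noise grows into a large estimation bias. In the same range of horizons, it also shows that linear Thompson sampling has worst-case regret $\Omega(d\sqrt{T/\log T})$ with a bounded number of actions, however its posterior is inflated.

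## 1 Introduction

Thompson sampling (TS) draws a parameter from a posterior and acts as if that parameter were true (Thompson 1933). In linear contextual bandits, its frequentist analysis inflates the posterior standard deviation by about $\sqrt d$ (Agrawal and Goyal 2013). Without inflation the regret can be linear (Hamidi and Bayati 2020). Feel-Good Thompson sampling (FG-TS) replaces inflation by a bonus in the log-likelihood, which favours parameters that predict high optimal rewards (Zhang 2021).

Huix, Zhang, and Durmus (2023) smoothed this bonus, obtaining sFG-TS, and extended the guarantee to approximate posterior samples. With $K$ actions per round their regret bound is $\tilde{\mathcal O}(\sqrt{dKT})$. Their linear example has $K\le d$, and they describe the resulting rate $\tilde{\mathcal O}(d\sqrt T)$ as optimal.

That rate is minimax for very large action sets, but not for $K\le d$. The minimax regret is then $\tilde\Theta(\sqrt{dT})$ for *oblivious* action sets, meaning sets fixed before the interaction (Chu et al. 2011; Li, Wang, and Zhou 2019). It is $\tilde\Theta(K^{1/4}\sqrt{dT})$ for adaptive ones (Jin 2026).

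There are two reasons to hope that sFG-TS does better than its bound. First, the factor $\sqrt K$ comes from a decoupling inequality that ignores the linear structure, a limitation noted by Zhang (2021). Second, the analysis fixes parameters that could be tuned. One could inflate the posterior moderately and use a smaller bonus, or anneal the bonus as Huix, Zhang, and Durmus (2023) suggest.

We show that these changes gain at most logarithmic factors in the worst case. Moderate inflation is the difficult case. An oblivious environment cannot see the estimation error, so it must induce an error in a direction chosen beforehand. It can do so only through the dependence of the actions on the reward noise, and inflation weakens this dependence. We construct action sets under which the algorithm itself amplifies the dependence back to constant strength.

**Organization of the paper and contributions.** Section 2 defines the model. Section 3 states the following results, which concern isotropic centred Gaussian priors and horizons $T\ge d^C$. The remaining proofs are in Appendix A.

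- For $2\le K\le d$, every tuning allowed by H 1–H 3 below has regret $\Omega(\min\{\sqrt{dKT},d\sqrt{T/\log T}\})$ on some oblivious instance (Theorem 1). The bound of Huix, Zhang, and Durmus (2023) is therefore tight for their algorithm, and the algorithm misses the minimax rate by $\sqrt K$, both up to logarithms.
- We isolate three sources of regret: a large bonus, a diffuse posterior, and a bonus too small to repair an estimation bias (Propositions 2 and 3, Theorem 4).
- For large $d$, linear TS has regret $\Omega(d\sqrt{T/\log T})$ at every level of inflation, on oblivious instances with a bounded number of actions (Corollary 5). The finite-action bound of Agrawal and Goyal (2013) is therefore tight up to logarithms.

**Notation.** We write $\|x\|_A^2=x^\top Ax$, $e_i$ for the coordinate vectors, and $\Phi$ for the standard normal distribution function. Total variation is $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide logarithms of $d$ and $T$.

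## 2 Contextual bandit and Thompson sampling methods

**Contextual bandit process.** An *instance* consists of:

- a parameter $\theta_*\in\mathbb R^d$ with $\|\theta_*\|\le1$;
- deterministic finite subsets $\mathcal A_1,\dots,\mathcal A_T$ of the unit ball;
- for each $t$ and $a\in\mathcal A_t$, a reward law on $[-2,2]$ with mean $\langle a,\theta_*\rangle$.

At round $t$ the agent sees $\mathcal A_t$, chooses $a_t\in\mathcal A_t$ and receives a reward $r_t$. Its regret is
$$\mathrm{CREG}=\mathbb E\sum_{t\le T}\Big(\max_{a\in\mathcal A_t}\langle a,\theta_*\rangle-\langle a_t,\theta_*\rangle\Big).$$
If all sets have at most $d$ elements, this is a case of Example 3 in Huix, Zhang, and Durmus (2023), with the round index as context. A round is *noiseless* if its reward equals its mean.

**The algorithm.** Given $\eta,\mathtt m_0>0$, a function $h$ and weights $\lambda_{s,t}$, the posterior at round $t$ is
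$$\mu_t(\theta)\propto\exp\Big(-\frac{\mathtt m_0}{2}\|\theta\|^2-\eta\sum_{s<t}(\langle a_s,\theta\rangle-r_s)^2+F_t(\theta)\Big),\qquad F_t(\theta)=\sum_{s<t}\lambda_{s,t}\,h\Big(\max_{a\in\mathcal A_s}\langle a,\theta\rangle\Big).$$
The agent draws $\theta_t$ approximately from $\mu_t$ and plays a maximizer of $\langle a,\theta_t\rangle$ over $\mathcal A_t$. Three special cases are:

- FG-TS, with constant weights and $h(u)=\min(b,u)$;
- sFG-TS, with constant weights and $h(u)=b-\varsigma^{-1}\log(1+e^{\varsigma(b-u)})$;
- linear TS, with zero weights.

With $T_0=\lfloor T/2\rfloor$, define
$$\beta^2=\frac1{2\eta},\qquad \nu=\mathtt m_0\beta^2,\qquad \rho=\beta^2\lambda_{T_0,T_0}.$$
Thus $\beta$ is the inflation, $\nu$ is the ridge parameter, and $\rho$ measures the bonus against the squared loss. Set $V_t=\nu I+\sum_{s<t}a_sa_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}r_sa_s$. Then
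$$\mu_t\propto e^{F_t}\,\mathrm G_t,\qquad \mathrm G_t=\mathrm N(\hat\theta_t,\beta^2V_t^{-1}).$$

**Related Works.** The closest work is Hamidi and Bayati (2020). They show that uninflated linear TS can have linear regret with oblivious action sets. We borrow two ideas from their first example: adding up small biases over independent blocks of coordinates, and then repeating an action set $\{0,x\}$. Their counterexamples have $\beta=1$, no bonus, and parameters of norm about $\sqrt d$. The amplification step, which lets us treat inflation up to order $\sqrt{d/\log T}$, is new to our knowledge.

The negative bias of adaptively collected means is studied by Nie et al. (2018). Gopalan (2026) obtains optimal regret for a fixed action set by breaking the dependence between design and noise that we exploit. Escape from unstable equilibria is a classical theme for urn processes (Pemantle 2007). For FG-TS, Li, Zhao, and Gu (2026) prove high-probability upper bounds, and Anand and Liaw (2025) study the bonus empirically. We know of no earlier lower bound for FG-TS in this setting beyond those valid for all algorithms.

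## 3 Main results

### 3.1 A lower bound for every tuning

The tuning may depend on $d$, $K$ and $T$. We assume the following throughout.

**H 1.** *(Bonus) The function $h$ is nondecreasing and $1$-Lipschitz, and $h(u)-h(0)\ge u/2$ on $[0,1]$.*

**H 2.** *(Schedule) The weights $\lambda_{s,t}\ge0$, $1\le s\le t\le T$, are deterministic and nonincreasing in each index.*

**H 3.** *(Sampler) Given the past observations, the law of $\theta_t$ is within total variation $1/T$ of $\mu_t$.*

H 1 holds for FG-TS and sFG-TS with any $b\ge1$ and $\varsigma>0$. H 2 allows constant weights and both forms of annealing, $\lambda_{s,t}=\lambda_s$ and $\lambda_{s,t}=\lambda_t$. H 3 covers exact sampling and the accuracy required by Huix, Zhang, and Durmus (2023). Their Theorem 5 also assumes bounds on the Hessian of $\log\mu_t$. These serve only to control the cost of sampling, and we do not impose them.

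**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $2\le K\le d$ and $T\ge d^C$. For every $\eta,\mathtt m_0>0$ and every choice satisfying H 1–H 3, there is an instance with at most $K$ actions per round such that*
$$\mathrm{CREG}\ge c\min\Big\{\sqrt{dKT},\ d\sqrt{T/\log T}\Big\}.$$

**Remarks.** Corollary 2 of Huix, Zhang, and Durmus (2023), applied with no misspecification, $b=\mathtt m_0=1$ and $\varsigma=\sqrt T$, gives $\mathrm{CREG}=\mathcal O(\sqrt{dKT\log(dT)})$ on all these instances. The best tuning therefore has worst-case regret $\tilde\Theta(\sqrt{dKT})$. At $K=d$ this is $\tilde\Theta(d\sqrt T)$, while SupLinUCB attains $\tilde{\mathcal O}(\sqrt{dT})$ (Chu et al. 2011). More MCMC iterations cannot close this gap, since the theorem includes exact sampling.

### 3.2 Three sources of regret

A large bonus causes excessive exploration, even in a noiseless multi-armed bandit.

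**Proposition 2.** *Let $2\le K\le d$ and $T\ge20$. There is a noiseless instance with one fixed set of $K$ actions such that*
$$\mathrm{CREG}\ge\frac T{30}\min\Big\{\frac{(K-1)\rho}4,\ \frac1{2\sqrt K}\Big\}.$$

High inflation, or a prior that the data cannot overcome, has the same effect.

**Proposition 3.** *Let $T\ge\max(20,d)$ and $0<Q\le T/d^2$. If $\beta^2(1+\nu d/T)\ge Q$, there is a noiseless instance with at most two actions per round such that $\mathrm{CREG}\ge\sqrt{QdT}/20$.*

In the remaining regime, the algorithm explores too little. This is the main step.

**Theorem 4.** *There are absolute constants $K_0,d_0$ and $c_0,c_1\in(0,1]$ with the following property. Suppose that $d\ge d_0$, $T\ge d^{60}$ and*
$$\beta^2\le\frac{c_0d}{\log T},\qquad \beta^2\nu\le T,\qquad \rho\le d^{-60}.$$
*Then there is an instance with at most $K_0$ actions per round such that $\mathrm{CREG}\ge c_1\min\{T,d/\rho\}$, where $d/0=\infty$.*

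The proof is in Section A.1. Its steps are as follows.

(A) **The trap.** Suppose a fixed action $x$ has positive mean, but its estimated mean is negative by order $\sqrt d\,\|x\|_{V^{-1}}$. If $\{0,x\}$ is offered repeatedly, sampling noise alone does not make the agent try $x$. The bonus corrects the error only after regret of order $d/\rho$ has accumulated (Lemma 7). A strong prior creates such an error directly (Lemma 8). Otherwise we create it in three phases, run on order $d$ disjoint blocks of coordinates.

(B) **Reading.** One coordinate of the block, the *sensor*, receives noisy rewards. It then competes with $k$ other coordinates, the *register*. The sign of the noise slightly changes how often the register is observed.

(C) **Amplifying.** We offer many short actions on the register, together with two longer actions that have a positive mean. When the register's variance is lower, the short actions win less often. The long actions are more informative, so the variance falls further. For large $k$ this feedback is unstable (Lemma 9), and the initial perturbation grows to constant relative size.

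(D) **Writing.** The register now controls how often the sensor is observed again. Positive noise is diluted more than negative noise (Lemma 12), so each sensor's estimate is biased downwards. Summing over blocks gives the error needed in (A).

*Proof of Theorem 1.* Take $C=121$. For $T\ge d^2$, every algorithm has regret $\Omega(\sqrt{dT})$ on some oblivious instance with two actions per round (Chu et al. 2011, Theorem 2). This proves the claim if $K<\max(K_0,d_0)$.

Otherwise $d\ge d_0$ and $K\ge K_0$. Put $\rho_0=\sqrt{d/(KT)}\le d^{-60}$ and $Q=c_0d/\log T$.

- If $\rho\ge\rho_0$, Proposition 2 gives $\mathrm{CREG}\ge(K-1)\rho_0T/120\ge\sqrt{dKT}/240$.
- If $\beta^2(1+\nu d/T)\ge Q$, Proposition 3 gives $\mathrm{CREG}\ge d\sqrt{c_0T/\log T}/20$.
- In the remaining case, $\rho<\rho_0$, $\beta^2<Q$ and $\beta^2\nu<QT/d\le T$. Theorem 4 gives $\mathrm{CREG}\ge c_1\min\{T,d/\rho_0\}=c_1\sqrt{dKT}$. ∎

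### 3.3 Linear Thompson sampling

**Corollary 5.** *Let all weights be zero, $d\ge d_0$ and $T\ge d^{60}$. For every $\beta,\nu>0$, there is an instance with at most $K_0$ actions per round such that $\mathrm{CREG}\ge c\,d\sqrt{T/\log T}$, with $c>0$ absolute. If $\beta^2\le c_0d/\log T$ and $\beta^2\nu\le T$, there is such an instance with $\mathrm{CREG}\ge c_1T$.*

*Proof.* The second claim is Theorem 4 with $\rho=0$. If one of its conditions fails, Proposition 3 applies with $Q=c_0d/\log T$. The first claim follows in both cases. ∎

**Remarks.** With $\beta=\tilde\Theta(\sqrt d)$, linear TS has regret $\tilde{\mathcal O}(d\sqrt{T\log K})$ (Agrawal and Goyal 2013, revised version). Corollary 5 shows that this rate cannot be improved beyond logarithms, even for boundedly many oblivious actions.

It also determines what the bonus is worth. For $d\ge d_0$, $K_0\le K\le d$ and $T\ge d^C$, the bonus improves the optimally tuned worst-case regret by a factor $\tilde\Theta(\sqrt{d/K})$. At $K=d$ the improvement is at most logarithmic.

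## 4 Conclusion

For $K\le d$ and $T\ge d^C$, the rate $\sqrt{dKT}$ describes the best tuning of sFG-TS under H 1–H 3, up to logarithms. Reaching the minimax rate requires a change to the algorithm beyond these choices.

The constants are far from practical. Our proof gives $C=121$, and its $K_0$ and $d_0$ are astronomically large. Only Propositions 2 and 3 have small explicit constants.

The instance in Theorem 4 depends on the tuning, has time-varying action sets, and has noise in some rounds only. We do not treat i.i.d. contexts, a common noise level, time-varying temperatures, other priors, or a bonus evaluated only at the current context. The smallest possible $K_0$ is also open.

## A Postponed Proofs

### A.1 Proof of Theorem 4

We take $d_0$ large enough for all estimates below. Asymptotic notation refers to $d\to\infty$, uniformly over the horizons and tunings in the theorem. Note that $\beta^2\le d$.

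#### A.1.1 The trap

**Lemma 6.** *Let $\mathrm G=\mathrm N(\hat\theta,\beta^2V^{-1})$ and $\mu\propto e^F\mathrm G$, with $F$ Lipschitz.*

*(i) Let $x\neq0$. Suppose $|F(\theta+uV^{-1}x)-F(\theta)|\le|u|D/\beta^2$ for all $\theta$ and $u$, and $\langle x,\hat\theta\rangle+D\le-\delta<0$. Then*
$$\mu(\langle x,\theta\rangle\ge0)\le\exp\Big(-\frac{\delta^2}{2\beta^2\|x\|_{V^{-1}}^2}\Big).$$

*(ii) If $V\succeq I$ and $F$ is $\ell$-Lipschitz, then $\|\mu-\mathrm G\|_{\rm TV}\le\beta\ell/2$.*

*Proof.* (i) Put $\sigma=\|x\|_{V^{-1}}$. Write $\theta=\theta^\perp+uV^{-1}x$ with $\langle x,\theta^\perp-\hat\theta\rangle=0$. Under $\mathrm G$, the variable $u$ is independent of $\theta^\perp$ and has law $\mathrm N(0,\beta^2/\sigma^2)$.

Under $\mu$, given $\theta^\perp$, the density of $u$ relative to $\mathrm N(D/\sigma^2,\beta^2/\sigma^2)$ is proportional to $\exp(F(\theta)-uD/\beta^2)$. This is nonincreasing in $u$. Hence $\langle x,\theta\rangle=\langle x,\hat\theta\rangle+u\sigma^2$ is stochastically dominated by $\mathrm N(-\delta,\beta^2\sigma^2)$, and the Gaussian tail bound applies.

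(ii) The Gaussian logarithmic Sobolev inequality (Bakry, Gentil, and Ledoux 2014) gives $\mathrm{KL}(\mu\|\mathrm G)\le\frac{\beta^2}2\int\|\nabla F\|^2d\mu\le\beta^2\ell^2/2$. Apply Pinsker's inequality. ∎

All instances in this section have four consecutive parts:

1. $T_0$ noiseless rounds with action set $\{0\}$;
2. a *preparation* of at most $T/16$ rounds;
3. $\tau\le T/16$ noiseless rounds with action set $\{0,x\}$;
4. noiseless rounds with action set $\{0\}$ until time $T$.

A round with action set $\{0\}$ contributes only a constant to the log-posterior. By H 2, the bonus of every other round has weight at most $\rho/\beta^2$. Let $V$ and $\hat\theta$ denote the values at the end of the preparation, and put
$$D_0=\rho\sum_{s\in\text{preparation}}\ \max_{a\in\mathcal A_s}|a^\top V^{-1}x|.$$

**Lemma 7.** *Suppose $\langle x,\theta_*\rangle>0$. Let $\Delta,\sigma>0$ satisfy $\Delta^2\ge16\beta^2\sigma^2\log T$ and $\rho\tau\sigma^2\le\Delta/4$. Suppose that, under exact sampling, with probability at least $1/3$,*
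$$\langle x,\hat\theta\rangle\le-\Delta,\qquad\|x\|_{V^{-1}}\le\sigma,\qquad D_0\le\Delta/4.\tag{A.1}$$
*Then $\mathrm{CREG}\ge\tau\langle x,\theta_*\rangle/8$ for every sampler satisfying H 3.*

*Proof.* First consider exact sampling, on the event (A.1). While the agent plays $0$ in the third part, $V$ and $\hat\theta$ do not change. Since $h$ is $1$-Lipschitz, Lemma 6(i) applies with $D=D_0+\rho\tau\sigma^2\le\Delta/2$ and $\delta=\Delta/2$. The conditional probability of playing $x$ in the next round is thus at most $T^{-2}$. So, with probability at least $1/3-1/T$, the agent plays $0$ in all $\tau$ rounds.

At most $T/8$ rounds offer a choice. By H 3, the histories under exact and approximate sampling can be coupled to agree with probability at least $7/8$. Finally, $1/3-1/T-1/8\ge1/8$. ∎

**Lemma 8.** *The conclusion of Theorem 4 holds if $\nu\ge d$.*

*Proof.* Let $\theta_*=(e_1+e_2)/2$ and $x=(2e_2-e_1)/3$, so $\langle x,\theta_*\rangle=1/6$. The preparation offers $\{e_1\}$ for $n=\lfloor T/16\rfloor$ noiseless rounds. Set $\Delta=n/(6(n+\nu))$ and $\sigma^2=1/\nu$. Then $\langle x,\hat\theta\rangle=-\Delta$, $\|x\|_{V^{-1}}\le\sigma$ and $D_0=2\rho\Delta$, so (A.1) holds surely.

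Since $\Delta\ge\min\{1,n/\nu\}/12$, for small $c_0$ we have
$$\frac{\Delta^2}{\beta^2\sigma^2}\ge\frac1{144}\min\Big\{\frac\nu{\beta^2},\frac{n^2}{\beta^2\nu}\Big\}\ge\frac1{144}\min\Big\{\frac{\log T}{c_0},\frac{n^2}T\Big\}\ge16\log T.$$
Also $\Delta/\sigma^2\ge\min\{\nu,n\}/12\ge d/12$. Apply Lemma 7 with $\tau=\lfloor\min\{T/16,d/(48\rho)\}\rfloor$. ∎

From now on, $\nu<d$.

#### A.1.2 An unstable drift

Let $Z_1,\dots,Z_k$ be independent standard normal variables. Define
$$p(\gamma)=\mathbb P\Big(2|Z_k|+\gamma>\max_{i<k}|Z_i|\Big),\qquad \bar f(z)=\frac{1+3p(\gamma_*\sqrt z)}{16k},\qquad f_*=\bar f(1).$$

**Lemma 9.** *There are absolute constants $k\ge2$, $\gamma_*>0$ and $u_*\in(0,1/2]$ such that, for $\chi\in\{-1,1\}$ and $0\le u\le u_*$,*
$$\chi\big(\bar f(1+\chi u)-f_*\big)\ge3uf_*.$$

*Proof.* The function $p$ is the distribution function of $Y=\max_{i<k}|Z_i|-2|Z_k|$. Its density is continuous, being the convolution of a bounded density with an integrable one.

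The maximum is a $1$-Lipschitz function of the $Z_i$, so its variance is at most $1$ by the Gaussian Poincaré inequality. Hence $\operatorname{Var}Y\le5$ and $\mathbb P(|Y-\mathbb EY|\le5)\ge4/5$. Some $\gamma_*$ within distance $5$ of $\mathbb EY$ therefore has $p'(\gamma_*)\ge0.08$.

As $\mathbb EY\to\infty$ with $k$, we may fix $k$ with $\mathbb EY\ge145$. Then
$$\frac{\bar f'(1)}{\bar f(1)}=\frac{3\gamma_*p'(\gamma_*)}{2(1+3p(\gamma_*))}\ge\frac38\cdot140\cdot0.08>3.$$
The claim follows for small enough $u_*$. ∎

Fix these constants and set $K_0=2k$.

#### A.1.3 The preparation

Index the coordinates by $0,\dots,d-1$ and take $\theta_*=e_0$. From the nonzero indices form $m=\lfloor(d-1)/(k+1)\rfloor$ disjoint blocks. Each block has one sensor $y$ and $k$ register coordinates. Let $n$ be the odd element of $\{d,d+1\}$, and put
$$N=d^7,\qquad P=d^{11},\qquad N_0=P^4,\qquad v_0=\nu+n\in[n,2n].$$

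**Initialization.** Using singleton action sets, force $e_0$ for $N_0$ rounds, each sensor for $n$ rounds, and every other coordinate vector for $N$ rounds. The rewards in these sensor rounds are independent uniform signs. Every other round of the instance is noiseless.

Let $S_y$ be the sum of the $n$ signs of sensor $y$. Put $S_i=0$ for all other coordinates. Since $n$ is odd, $|S_y|\ge1$.

The blocks are then processed one after another. If $\beta<1/d$, offer $\{0,e_y\}$ for $n$ rounds for each sensor $y$.

If $\beta\ge1/d$, run the following three phases on each block. We label its register coordinates $1,\dots,k$. In each round, $J$ is an independent uniform element of $\{1,\dots,k\}$, drawn before the interaction. We will fix these draws at the end.

**Reading.** For $d^6$ rounds, offer $\{-\sqrt{n/N}\,e_y,\ e_J\}$.

**Amplifying.** Define
$$\bar w_0=\nu+N+\frac{d^6}{2k},\qquad\bar w_t=\bar w_0+tf_*,\qquad u_0=\frac1{80kd^2},\qquad u_t=u_0\frac{\bar w_t}{\bar w_0}.$$
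Let $L$ be the largest integer with $u_L\le u_*$. Both $L$ and $\bar w_L$ are of order $d^9$. At steps $t=0,\dots,L-1$, offer the $2k$ actions
$$\Big\{\pm\tfrac14e_i:\ i\in\{1,\dots,k\}\setminus\{J\}\Big\}\ \cup\ \Big\{\pm\tfrac12e_J+\frac{\gamma_*\beta}{4\sqrt{\bar w_t}}\,e_0\Big\}.$$

**Writing.** Let $\epsilon=u_*/8$. For $R=\lfloor\epsilon\bar w_L\rfloor$ rounds, offer
$$\Big\{\sqrt{v_0/\bar w_L}\,e_y+\frac\beta{\sqrt{\bar w_L}}\,e_0,\ \ e_1\Big\}.$$

All actions lie in the unit ball. Apart from the $N_0$ forced rounds of $e_0$, the preparation has $\mathcal O(d^{10})\le P$ rounds. Its total length is therefore at most $2d^{44}\le T/16$.

**Lemma 10.** *At any time from the end of the initialization to the end of the preparation, the current design matrix satisfies $V\succeq I$ and $|V_{0i}|\le V_{ii}\le2P$ for $i\ne0$. A sample from the current Gaussian $\mathrm G_t$ can be written as*
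$$\theta_0=1+\psi,\qquad\theta_i=\tilde\theta_i-\psi\,V_{0i}/V_{ii}\quad(i\ne0).$$
*Here $\tilde\theta_i\sim\mathrm N(S_i/V_{ii},\beta^2/V_{ii})$ and $\psi\sim\mathrm N(\bar\psi,\beta^2/\Sigma)$ are all independent, with $\Sigma\ge N_0$ and $|\bar\psi|\le2d^2/N_0$.*

*Proof.* Every action other than $e_0$ has the form $\alpha e_i+ge_0$ with $i\ne0$ and $|g|\le|\alpha|$. For the writing phase this uses $\beta^2\le d\le v_0$. Together with the initialization, this gives the bounds on $V$. It also shows that $V_{il}=0$ for distinct nonzero $i,l$.

With $z=\theta-e_0$, the Gaussian density is proportional to
$$\exp\Big(-\frac{z^\top Vz-2\langle z,S-\nu e_0\rangle}{2\beta^2}\Big).$$
Completing the square in each $z_i$, $i\ne0$, gives the representation, with
$$\Sigma=\min_{z:\,z_0=1}z^\top Vz\ge N_0,\qquad\bar\psi=-\frac1\Sigma\Big(\nu+\sum_{i\ne0}S_i\frac{V_{0i}}{V_{ii}}\Big).$$
Finally, $\nu+\sum_i|S_i|\le d+mn\le2d^2$. ∎

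Define the *ideal process* to be the run of the preparation in which the agent acts greedily on $\tilde\theta=(1,\tilde\theta_1,\dots,\tilde\theta_{d-1})$, drawn afresh in each round.

**Lemma 11.** *If $\beta\ge1/d$, the laws of the preparation under exact sampling and under the ideal process are at total variation distance $o(1)$.*

*Proof.* Consider a round after the initialization, with any past history. The bonus is Lipschitz with constant $2N_0\rho/\beta^2$. By Lemma 6(ii), replacing $\mu_t$ by $\mathrm G_t$ costs at most $\rho dN_0\le d^{-15}$ in total variation.

In the representation of Lemma 10, every offered action satisfies $|\langle a,\theta-\tilde\theta\rangle|\le2|\psi|$. The two greedy actions can therefore differ only if $|\langle a-a',\tilde\theta\rangle|\le4|\psi|$ for some distinct offered actions $a,a'$.

Any such pair differs by at least $1/4$ in a register coordinate. Hence $\langle a-a',\tilde\theta\rangle$ is Gaussian, independent of $\psi$, with standard deviation at least $\beta/(4\sqrt{2P})$. A union bound over pairs shows that the greedy actions differ with probability
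$$\mathcal O\big(\sqrt P\,\mathbb E|\psi|/\beta\big)=\mathcal O\Big(\sqrt P\big(d^3/N_0+N_0^{-1/2}\big)\Big)=\mathcal O(P^{-3/2}).$$
Both errors sum to $o(1)$ over at most $P$ rounds. ∎

#### A.1.4 Amplification of the bias

**Lemma 12.** *There is an absolute constant $c_2\in(0,1/2]$ and a deterministic $\bar v\in[n,4n]$ with the following property. Under exact sampling, with probability $1-o(1)$, every sensor satisfies at the end of the preparation*
$$V_{yy}\in[n,4n],\qquad\operatorname{sign}(S_y)\,(V_{yy}-\bar v)\ge c_2n.\tag{A.2}$$

*Proof.* Condition on the sums $S_y$. For a given block write $\chi=\operatorname{sign}(S_y)$.

**The case $\beta<1/d$.** Here $V$ is diagonal, $V_{yy}\le3n$, and at most $2n$ action sets involve $e_y$. Apply Lemma 6(i) to the vector $-\chi e_y$, with $D=2n\rho/V_{yy}$ and $\delta=1/(2V_{yy})$. The sampled coordinate $\theta_y$ fails to have sign $\chi$ with probability at most
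$$\exp\big(-1/(8\beta^2V_{yy})\big)\le e^{-d/48}.$$
By a union bound, with probability $1-o(1)$ the agent always plays $e_y$ when $\chi=1$ and never when $\chi=-1$, for every sensor. Then (A.2) holds with $\bar v=v_0+n/2$.

**The case $\beta\ge1/d$.** By Lemma 11 it suffices to study the ideal process. Write $v=V_{yy}$ and $w_i=V_{ii}$ for the current values in the block.

We use the Azuma–Hoeffding inequality in the following form. A sum of at most $M$ adapted variables in $[0,1]$ differs from the sum of their conditional means by at most $\sqrt M\log d$, except with probability $2e^{-2\log^2d}$. We apply it to every time interval within each phase, for every coordinate and block. There are polynomially many such sums, so all these estimates hold together with probability $1-o(1)$. We work on that event.

*Step 1: reading.* This phase increases $v$ by at most $d^6n/N\le2$, so $n\le v\le3n$ throughout. Given $J$, the action $e_J$ is chosen with probability
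$$\Phi\bigg(\frac{\sqrt{n/N}\,S_y/v}{\beta\sqrt{n/(Nv)+1/w_J}}\bigg).$$
The argument of $\Phi$ has sign $\chi$. Since $w_J\ge N$, its absolute value is at least $1/(3\beta\sqrt{2n})\ge1/(6d)$. The probability therefore differs from $1/2$ by at least $1/(20d)$ in the direction $\chi$.

Each register coordinate is offered with probability $1/k$. At the end of the phase, for every $i$,
$$\chi(w_i-\bar w_0)\ge\frac{d^5}{20k}-d^3\log d\ge\frac{d^5}{40k}\ge u_0\bar w_0.\tag{A.3}$$

*Step 2: amplifying.* At step $t$ put $W_i=w_i/\bar w_t$ and $Y_i=|Z_i|/\sqrt{W_i}$. Multiply all sampled action values by $4\sqrt{\bar w_t}/\beta$. The best value on coordinate $i\ne J$ is then $Y_i$, and the best value on coordinate $J$ is $2Y_J+\gamma_*$. The conditional mean increment of $w_i$ is
$$f_i(W)=\frac14\,\mathbb P\Big(J=i,\ 2Y_i+\gamma_*>\max_{l\ne i}Y_l\Big)+\frac1{16}\,\mathbb P\Big(J\ne i,\ Y_i>2Y_J+\gamma_*,\ Y_i>\max_{l\ne i,J}Y_l\Big).$$
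This function has three properties.

1. It is nonincreasing in $W_i$ and nondecreasing in each $W_l$ with $l\ne i$.
2. It satisfies $|f_i(W)-f_i(W')|\le\sum_l|\log(W_l/W_l')|$. Indeed, the total variation between two centred normal laws is at most the absolute log-ratio of their variances.
3. By symmetry, $f_i(z,\dots,z)=\bar f(z)$.

Define the barrier $B_t=\bar w_t(1+\chi u_t)\ge N/2$ and the margins $X_i(t)=\chi(w_i(t)-B_t)$. From the definitions,
$$B_{t+1}-B_t=f_*\big(1+\chi(u_t+u_{t+1})\big)\in[0,1].$$
So each $X_i$ changes by at most $1$ per step, and $X_i(0)\ge0$ by (A.3). Put $\mathcal E=2+\sqrt L\log d$. Then $\mathcal E/N=\mathcal O(d^{-5/2}\log d)=o(u_0)$. We claim that
$$X_i(t)\ge-\mathcal E\qquad\text{for all }i\text{ and all }t\le L.\tag{A.4}$$

Suppose not. Let $t$ be the first time (A.4) fails, and let $i$ be a coordinate for which it fails. Let $s<t$ be the last time with $X_i(s)\ge0$. For $s<r<t$, we have $X_i(r)<0$ and $X_l(r)\ge-\mathcal E$ for every $l$.

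By property 1, $\chi f_i$ at time $r$ is at least its value at the point where $w_i=B_r$ and $w_l=B_r-\chi\mathcal E$ for $l\ne i$. Properties 2 and 3 and Lemma 9 then give
$$\chi(f_i-f_*)\ge\chi\big(\bar f(1+\chi u_r)-f_*\big)-\frac{4k\mathcal E}N\ge3u_rf_*-\frac{4k\mathcal E}N.$$
Since $u_{r+1}\le3u_r/2$, the conditional mean increment of $X_i$ at time $r$ is at least
$$f_*(2u_r-u_{r+1})-\frac{4k\mathcal E}N\ge\frac{f_*u_0}2-\frac{4k\mathcal E}N\ge0.$$
The concentration estimate yields
$$X_i(t)\ge X_i(s+1)-\sqrt L\log d\ge-1-\sqrt L\log d>-\mathcal E,$$
a contradiction. This proves (A.4). As $u_L=u_*-o(1)$, the phase ends with
$$\chi(w_1-\bar w_L)\ge u_L\bar w_L-\mathcal E\ge4\epsilon\bar w_L.\tag{A.5}$$

*Step 3: writing.* The action involving the sensor is chosen with probability
$$q=\Phi\bigg(\frac{1+\sqrt{v_0}\,S_y/(\beta v)}{\sqrt{v_0/v+\bar w_L/w_1}}\bigg).$$
Throughout this phase, $v_0\le v\le v_0+2+\epsilon v_0\le(1+2\epsilon)v_0$, and $w_1$ increases by at most $\epsilon\bar w_L$. By (A.5):

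- If $\chi=1$, the numerator is at least $1$, and $v_0/v+\bar w_L/w_1\le1+(1+4\epsilon)^{-1}\le2-\epsilon$.
- If $\chi=-1$, the numerator is at most $1$, and $v_0/v+\bar w_L/w_1\ge(1+2\epsilon)^{-1}+(1-3\epsilon)^{-1}\ge2+\epsilon$.

With $q_0=\Phi(2^{-1/2})$, it follows that $\chi(q-q_0)\ge c_3$ for an absolute constant $c_3\in(0,1)$.

Each play of this action adds $v_0/\bar w_L$ to $v$. Set $\bar v=v_0(1+q_0R/\bar w_L)$. Allowing for the increase of at most $2$ in Step 1, the final value satisfies
$$\chi(v-\bar v)\ge\frac{v_0}{\bar w_L}\big(c_3R-\sqrt R\log d\big)-2\ge\frac{c_3\epsilon}4\,n.$$
Both $v$ and $\bar v$ lie in $[n,4n]$. This proves (A.2) with $c_2=c_3\epsilon/4$. ∎

#### A.1.5 End of the proof

On the event (A.2), each sensor satisfies
$$\frac{S_y}{V_{yy}}=\frac{S_y}{\bar v}-\frac{S_y(V_{yy}-\bar v)}{V_{yy}\bar v}\le\frac{S_y}{\bar v}-\frac{c_2|S_y|}{16n}.$$
By symmetry, $\sum_yS_y\le0$ with probability at least $1/2$. Hölder's inequality and $\mathbb ES_y^4\le3n^2$ give $\mathbb E|S_y|\ge\sqrt{n/3}$. The $S_y$ are independent with variance $n$, so Chebyshev's inequality gives $\sum_y|S_y|\ge m\sqrt n/2$ with probability $1-o(1)$.

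Define
$$\Delta=\frac{c_2}{192}\sqrt{\frac mn},\qquad x=\Delta e_0+\frac1{2\sqrt m}\sum_ye_y,\qquad\sigma^2=\frac1n.$$
Then $\|x\|\le1$ and $\langle x,\theta_*\rangle=\Delta$. Moreover, $\Delta$ is bounded below by a positive absolute constant. With probability at least $1/2-o(1)\ge1/3$,
$$\frac1{2\sqrt m}\sum_y\frac{S_y}{V_{yy}}\le-3\Delta.\tag{A.6}$$
This probability includes the draws of $J$. By averaging, some fixed sequence of these indices also gives probability at least $1/3$. Fix that sequence, so that all action sets are deterministic.

It remains to verify (A.1) on the event (A.6). Put $\zeta=\Delta-\frac1{2\sqrt m}\sum_yV_{0y}/V_{yy}$, so that $|\zeta|\le\sqrt d$. Lemma 10 gives
$$\langle x,\hat\theta\rangle=\Delta+\frac1{2\sqrt m}\sum_y\frac{S_y}{V_{yy}}+\zeta\bar\psi\le-\Delta,\qquad\|x\|_{V^{-1}}^2=\frac1{4m}\sum_y\frac1{V_{yy}}+\frac{\zeta^2}\Sigma\le\frac1n.$$
Since $V\succeq I$, we also have $D_0\le2N_0\rho\le\Delta/4$.

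Finally, $m\ge d/(2k+2)$ and $c_2$ does not depend on $c_0$. For small enough $c_0$,
$$\frac{\Delta^2}{\beta^2\sigma^2}=\frac{c_2^2m}{192^2\beta^2}\ge16\log T.$$
Lemma 7 with $\tau=\lfloor\min\{T/16,\Delta n/(4\rho)\}\rfloor$ gives $\mathrm{CREG}\ge\tau\Delta/8\ge c_1\min\{T,d/\rho\}$. ∎

### A.2 Proof of Proposition 2

Let $\Delta$ be the minimum in the statement. Take $\mathcal A_t=\{0,e_1,\dots,e_{K-1}\}$ and $\theta_*=-\Delta\sum_{i<K}e_i$, with noiseless rewards. Each nonzero action costs $\Delta$.

Fix $t\le T_0$ and any history. Some $e_i$ has been played $n\le(t-1)/(K-1)$ times. By H 2,
$$\Lambda:=\sum_{s<t}\lambda_{s,t}\ge\frac{\rho(t-1)}{\beta^2}\ge\frac{4n\Delta}{\beta^2}.$$
Draw $\theta\sim\mu_t$ and condition on all coordinates except $\theta_i$. If some other $\theta_l$ with $l<K$ is positive, a nonzero action is played. Otherwise, $\theta_i$ has density proportional to
$$g(u)\exp\big(\Lambda[h(\max(u,0))-h(0)]\big).$$
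Here $g$ is the normal density with mean $\bar u=-n\Delta/(n+\nu)\in[-1/2,0]$ and variance $\sigma^2=\beta^2/(n+\nu)$.

If $\sigma>1/2$, the tilt is nondecreasing, so $\theta_i>0$ with probability at least $\Phi(\bar u/\sigma)\ge\Phi(-1)$.

If $\sigma\le1/2$, use $g(u)=g(-u)e^{-2un\Delta/\beta^2}$ and H 1. The unnormalized mass of $(0,\infty)$ is at least
$$\int_0^1g(u)e^{\Lambda u/2}du\ge\int_{-1}^0g(u)\,du\ge\int_{\bar u-\sigma}^{\bar u}g(u)\,du>\frac13.$$
The unnormalized mass of $(-\infty,0]$ is at most $1$. Thus $\theta_i>0$ with probability at least $1/4$.

By H 3, a nonzero action is played with probability at least $\Phi(-1)-1/T\ge1/10$. Summing over the first $T_0\ge T/3$ rounds proves the claim. ∎

### A.3 Proof of Proposition 3

Let $\Delta=\sqrt{Qd/T}$ and $\theta_*=-\Delta\sum_ie_i$, so that $\|\theta_*\|\le1$. For each $i$, offer $\{0,e_i\}$ for $\lfloor T/d\rfloor$ rounds. Offer $\{0\}$ in the remaining rounds. All rewards are noiseless.

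The posterior is a product measure. After $n\le T/d$ plays of $e_i$, its $i$-th factor is $\mathrm N(-n\Delta/(n+\nu),\beta^2/(n+\nu))$ tilted by a nondecreasing function. Since $n/\sqrt{n+\nu}$ increases with $n$,
$$\mu_t(\theta_i>0)\ge\Phi\Big(-\frac{n\Delta}{\beta\sqrt{n+\nu}}\Big)\ge\Phi\Big(-\frac{\Delta\sqrt{T/d}}{\beta\sqrt{1+\nu d/T}}\Big)\ge\Phi(-1).$$
By H 3, each of the $d\lfloor T/d\rfloor\ge T/2$ rounds with a choice has expected regret at least $\Delta/10$. The total is at least $\Delta T/20=\sqrt{QdT}/20$. ∎
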